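\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\bm{1}}

\title{Sharper Regret Bounds for Asymmetric Predictive CFR$^+$:\\ Second Differences and Exact Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymmetric Predictive CFR$^+$ (APCFR$^+$) solves imperfect-information games by multiplying the prediction of PCFR$^+$ by $1/(1+\alpha)$. Meng et al.\ bound its counterfactual regret through the first differences of the instantaneous regrets, which gives $O(\sqrt T)$. We prove a bound for the same algorithm in which second differences replace first differences, and the remaining term can have a negative coefficient when $\alpha<1$. We then determine the worst-case exponent of the counterfactual regret in simultaneous self-play for every constant $\alpha$: it is $3/8$ for $\alpha=1$ and $1/2$ for all other values. Finally, we give a rule for learning $\alpha$ that does better than every constant and needs no tuning. It has counterfactual regret $O(T^{1/5})$ in every finite game with perfect recall. With alternating updates in any two-player zero-sum game, its regret is bounded at every information set and its exploitability is $O(1/T)$.
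\end{abstract}

\section{Introduction}

Imperfect-information extensive-form games (IIGs) describe sequential interactions in which players hold private information. In the two-player zero-sum case, a Nash equilibrium (NE) is usually computed by Counterfactual Regret Minimization (CFR) \cite{cfr}, which runs one learner at each information set (infoset). Two of its fastest versions in practice are CFR$^+$ \cite{cfrplus} and Predictive CFR$^+$ (PCFR$^+$) \cite{pcfr}.

PCFR$^+$ uses the last instantaneous regret $\bm r^{t-1}_I$ as a prediction of the next one, and it slows down when this prediction is poor. Meng et al.\ \cite{meng} therefore introduce Asymmetric PCFR$^+$ (APCFR$^+$), which gives the prediction the smaller step size $1/(1+\alpha^t_I)$. Their main result \cite[Theorem 4.1]{meng} bounds the counterfactual regret at an infoset $I$ by
\begin{equation}\label{eq:source}
R^T(I)\le\sqrt{\sum_{t=1}^T\left(\frac{\|\bm r^t_I-\bm r^{t-1}_I\|^2}{1+\alpha^t_I}+\alpha^t_I\|\bm R^{t+1}_I-\bm R^t_I\|^2\right)},
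\end{equation}
where $\bm R^t_I$ is the accumulated regret. In the worst case this changes only the constant in the $O(\sqrt T)$ bound of PCFR$^+$. They name this rate as their main limitation and ask for better ways to learn $\alpha^t_I$.

We show that the asymmetry can change the exponent. All our results keep the update rule of APCFR$^+$, with one tree traversal per player and iteration.

First, we sharpen Eq.~\eqref{eq:source} for arbitrary utility sequences. The first differences can be replaced by the second differences $\bm r^t_I-2\bm r^{t-1}_I+\bm r^{t-2}_I$, although the algorithm never computes them. The coefficient $\alpha^t_I$ can be lowered to $(\alpha^t_I-1+\varepsilon)/2$ (Theorem~\ref{thm:second}).

Second, we use this bound to design a rule for $\alpha^t_I$, called Leveled APCFR$^+$ (LAPCFR$^+$). Its regret is $O(T^{1/5})$ in all games, and $O(1)$ in two-player zero-sum games with alternating updates (Theorems~\ref{thm:fifth} and~\ref{thm:alt}).

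Third, we settle the case of constant $\alpha$ (Theorems~\ref{thm:half} and~\ref{thm:lower}). Under simultaneous updates exactly one constant improves on $\sqrt T$ in all games. It is $\alpha=1$, and its exponent is $3/8$. Table~\ref{tab} collects the rates.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Choice of $\alpha^t_I$ & Games & Updates & Worst-case $R^T(I)$\\
\midrule
bounded \cite{meng} & all & either & $O(T^{1/2})$\\
\midrule
constant, $\alpha\ne1$ & two-player zero-sum & simultaneous & $\Omega(T^{1/2})$\\
$\alpha=1$ & all & either & $O(T^{3/8}\log^{1/8}T)$\\
$\alpha=1$ & two-player zero-sum & simultaneous & $\Omega(T^{3/8})$\\
LAPCFR$^+$ & all & either & $O(T^{1/5})$\\
LAPCFR$^+$ & two-player zero-sum & alternating & $O(1)$\\
\bottomrule
\end{tabular}
\caption{APCFR$^+$ in self-play. Each lower bound holds in one fixed game for infinitely many $T$.}\label{tab}
\end{table}

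\section{Related Work}

The closest work after \cite{meng} is by Nguyen et al.\ \cite{nguyen}. They single out $\alpha=1$, which they call half prediction, and prove $O(1/T)$ convergence for it with alternating updates in zero-sum matrix games. They test it experimentally in IIGs, and show that its last iterate can fail to converge under simultaneous updates. The idea of correcting the squared norm of the accumulated regret so that it does not decrease is theirs. We use such a correction, with varying $\alpha^t_I$, in Lemma~\ref{lem:stable}.

Other work changes the update rule. Farina et al.\ \cite{instab} keep the accumulated regret away from the origin. With a step size tuned to $T$, they obtain individual regret $O(T^{1/4})$ in multiplayer normal-form games. Their Clairvoyant CFR has constant regret in IIGs, but needs a step size and $O(\log T)$ traversals per iteration. A parameter-free version of their smoothing appears in \cite{meng2}. Stable-predictive CFR \cite{stablecfr} converges at rate $O(T^{-3/4})$ with tuned step sizes. Zhang et al.\ \cite{zhang} shift the prediction so that the norm of the accumulated regret never decreases, and Sullins and Kash \cite{sullins} extend that analysis to one evaluation per iteration and to alternation. In IIGs, both prove constant regret under the assumption that some NE reaches every infoset. Theorem~\ref{thm:alt} needs no such assumption.

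Constant regret in general-sum normal-form games is now known for learners built on other potentials or predictors \cite{liu,abbadi,soleymani}, and such learners can also be placed at the infosets. So $T^{1/5}$ is not the best rate over all algorithms. It improves the exponent $1/4$, the best we know in general games for predictive Regret Matching$^+$ and its stabilized forms with one evaluation per iteration.

We borrow several further ideas. The norm of the accumulated regret acts as an inverse step size \cite{instab,zhang}, and its relative growth bounds the movement of the strategy \cite{sullins}. Alternation contributes an improvement term to the exploitability \cite{burch,nguyen}. Higher-order differences were used to analyze optimistic Hedge in \cite{dfg}. That analysis relies on smoothness of the update, which fails here because of the truncation at zero.

\section{Preliminaries}

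\textbf{Games and strategies.} An IIG is a finite game tree with chance moves, perfect recall, and payoffs $u_i(z)\in[-1,1]$ at the leaves. Unless stated otherwise, it may have any number of players and need not be zero-sum. Player $i$ has infosets $\mathcal I_i$, and a profile $\sigma$ assigns to each infoset $I$ a distribution $\sigma(I)$ over its actions $A(I)$. We write $\pi^\sigma_i$ and $\pi^\sigma_{-i}$ for the contributions to a reach probability of player $i$ and of everyone else, including chance. For $I\in\mathcal I_i$ we abbreviate $\pi^\sigma_I=\pi^\sigma_i(I)$. The norm $\|\cdot\|$ is Euclidean.

\textbf{Nash equilibrium.} In a two-player zero-sum game, put $u=u_0=-u_1$. The exploitability of $\sigma$ is $\epsilon(\sigma)=\frac12\max_{\sigma'}[u(\sigma'_0,\sigma_1)-u(\sigma_0,\sigma'_1)]$. It vanishes exactly at an NE.

\textbf{CFR framework.} The counterfactual values at $I\in\mathcal I_i$ satisfy
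\begin{equation}\label{eq:rec}
v^\sigma(I,a)=\sum_{z}\pi^\sigma_{-i}(z)u_i(z)+\sum_{J}\ip{\sigma(J)}{\bm v^\sigma(J)},
\end{equation}
where $z$ and $J\in\mathcal I_i$ range over the leaves and infosets before which the last move of player $i$ is $(I,a)$. The instantaneous regret is $\bm r_I(\sigma)=\bm v^\sigma(I)-\ip{\sigma(I)}{\bm v^\sigma(I)}\one$. Its norm is at most $L=2\max_I\sqrt{|A(I)|}$. Unrolling Eq.~\eqref{eq:rec} gives the standard decomposition \cite{cfr,laminar}
\begin{equation}\label{eq:dec}
u_i(\sigma'_i,\sigma_{-i})-u_i(\sigma)=\sum_{I\in\mathcal I_i}\pi^{\sigma'}_I\ip{\sigma'(I)}{\bm r_I(\sigma)}.
\end{equation}
With \emph{simultaneous} updates, $\bm r^t_I=\bm r_I(\sigma^t)$. With \emph{alternating} updates, player $i$ evaluates $\bm r^t_I$ with $\sigma^{t+1}_j$ in place of $\sigma^t_j$ for each $j<i$. The counterfactual regret is $R^T(I)=\max_a\sum_{t\le T}\bm r^t_I(a)$.

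\textbf{APCFR$^+$.} Starting from $\bm R^1_I=\bm r^0_I=\bm 0$, and given $\alpha^t_I\ge0$, the algorithm sets
\begin{equation}\label{eq:alg}
\hat{\bm R}^t_I=\Big[\bm R^t_I+\frac{\bm r^{t-1}_I}{1+\alpha^t_I}\Big]^+,\qquad
\sigma^t(I)=\frac{\hat{\bm R}^t_I}{\|\hat{\bm R}^t_I\|_1},\qquad
\bm R^{t+1}_I=[\bm R^t_I+\bm r^t_I]^+,
\end{equation}
with $\sigma^t(I)$ uniform if $\hat{\bm R}^t_I=\bm 0$. PCFR$^+$ is the case $\alpha=0$, and SAPCFR$^+$ \cite{meng} is the case $\alpha=2$.

\textbf{Averaging.} Let $\bar\sigma^T$ be the reach-weighted average of $\sigma^1,\dots,\sigma^T$ with weights $\omega_t=1$, $t$ or $t^2$. Since $\bm r^t_I\le\bm R^{t+1}_I-\bm R^t_I$, summation by parts gives
\begin{equation}\label{eq:weights}
\sum_{t\le T}\omega_t\bm r^t_I\le\omega_T\bm R^{T+1}_I .
\end{equation}
In particular $R^T(I)\le\|\bm R^{T+1}_I\|$. With simultaneous updates in a two-player zero-sum game, Eqs.~\eqref{eq:dec} and~\eqref{eq:weights} give $\epsilon(\bar\sigma^T)\le\frac{3}{2T}\sum_I\|\bm R^{T+1}_I\|$.

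\textbf{Constants.} We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that depends only on the size of the game tree. For a given run, consider the first nonzero $\bm R^t_I$ at each infoset that ever has one. Let $\delta$ be the minimum of $1$ and the norms of these vectors. It is positive and independent of $T$, and it enters our bounds only through its logarithm.

\section{Methodology}

We first state the new regret bound. We then use it to learn $\alpha^t_I$, and finally turn to a fixed asymmetry.

\subsection{A Second-Difference Regret Bound for APCFR$^+$}

Define
\[
V^T_I=\sum_{t=1}^T\|\bm r^t_I-\bm r^{t-1}_I\|^2,\qquad
H^T_I=\max_{t\le T}\|\bm r^t_I-\bm r^{t-1}_I\|^2+\sum_{t=3}^T\|\bm r^t_I-2\bm r^{t-1}_I+\bm r^{t-2}_I\|^2 .
\]

\begin{theorem}[Proof in Appendix~\ref{app:second}]\label{thm:second}
For any sequence of counterfactual values, any $\alpha^t_I\ge0$ and any $\varepsilon\in(0,1]$, APCFR$^+$ satisfies
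\[
R^T(I)\le\|\bm R^{T+1}_I\|\le\sqrt{\min\Big\{\frac{5V^T_I}{\varepsilon},\ \frac{10^4H^T_I}{\varepsilon^3}\Big\}+\sum_{t=1}^T\frac{\alpha^t_I-1+\varepsilon}{2}\,\|\bm R^{t+1}_I-\bm R^t_I\|^2}.
\]
\end{theorem}

\textbf{Comparison with Eq.~\eqref{eq:source}.} If $\alpha^t_I$ is bounded, as it is in the algorithms of \cite{meng}, then $\varepsilon=1$ recovers Eq.~\eqref{eq:source} up to a constant factor. There are two gains. If $\alpha^t_I\le1-\varepsilon$, the last sum can be dropped. Moreover $H^T_I\le5V^T_I$ always, and $H^T_I$ can be polynomially smaller. For a sinusoid of long period $P$, the two are of order $1+T/P^4$ and $1+T/P^2$. The theorem also applies to PCFR$^+$, whose regret is therefore $O(\sqrt{H^T_I})$.

\textbf{Why second differences suffice.} Suppose a coordinate of $\bm r^t_I$ changes at a nearly constant rate while its accumulated regret is positive. Then the accumulated regret moves quickly at some nearby iteration, and for $\alpha<1$ this movement lowers the norm. Truncation can only raise an increment, so it does not spoil the argument.

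\subsection{Leveled APCFR$^+$ (LAPCFR$^+$)}

A large $\alpha^t_I$ makes $\|\bm R^t_I\|$ grow whenever the strategy moves, which stabilizes the strategy. A small $\alpha^t_I$ makes Theorem~\ref{thm:second} strongest. LAPCFR$^+$ uses a large value while the norm is far below a common level $\rho_t$, and becomes PCFR$^+$ above that level. It runs Eq.~\eqref{eq:alg} with $\rho_1=20L$ and
\begin{equation}\label{eq:rule}
\alpha^t_I=\Big[\frac{\rho_t}{\|\bm R^t_I\|}-1\Big]^+,\qquad
\rho_{t+1}=\begin{cases}2\rho_t&\text{if }\max_I\|\bm R^t_I\|\ge2\rho_t\ \text{ or }\ \max_IV^{t-1}_I\ge\rho_t^3,\\ \rho_t&\text{otherwise.}\end{cases}
\end{equation}
If $\bm R^t_I=\bm 0$, the value of $\alpha^t_I$ has no effect. The level $\rho_{t+1}$ is known at the start of iteration $t$, so the rule can be used with alternation. It stores one extra number per infoset and does not need the horizon.

\begin{theorem}[Proof in Appendix~\ref{app:fifth}]\label{thm:fifth}
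Suppose all players of an IIG use LAPCFR$^+$, with simultaneous or alternating updates. Then for all $I$ and $T$,
\[
R^T(I)\le\|\bm R^{T+1}_I\|\lesssim T^{1/5}+\sqrt{\log(2/\delta)}.
\]
\end{theorem}

With simultaneous updates in a two-player zero-sum game, the exploitability is thus $O(T^{-4/5})$. The experiments in \cite{meng} use alternation and quadratic averaging, and in that setting the same rule does better.

\begin{theorem}[Proof in Appendix~\ref{app:alt}]\label{thm:alt}
In every two-player zero-sum IIG, LAPCFR$^+$ with alternating updates satisfies, for all $I$ and $T$,
\[
R^T(I)\lesssim\sqrt{\log(2/\delta)},\qquad \epsilon(\bar\sigma^T)\lesssim\frac{\log^{3/2}(2/\delta)}{T}.
\]
\end{theorem}

The main difficulty is that the zero-sum structure controls the movement of a strategy only at infosets that its owner reaches. We show that the \emph{value} of any infoset varies no more than its inputs do, up to a constant factor and a logarithmic term (Lemma~\ref{lem:value}). This estimate passes up the tree without any assumption on reach probabilities.

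\subsection{APCFR$^+$ with a Fixed Asymmetry}

A constant $\alpha$ changes only one line of PCFR$^+$ and keeps its scale invariance. The choice $\alpha=2$ in \cite{meng} comes from optimizing a relaxation of Eq.~\eqref{eq:source}. The next two theorems give the true exponent for every constant.

\begin{theorem}[Proof in Appendix~\ref{app:half}]\label{thm:half}
Suppose all players of an IIG use APCFR$^+$ with $\alpha^t_I=1$, with simultaneous or alternating updates. Then for all $I$ and $T$,
\[
R^T(I)\le\|\bm R^{T+1}_I\|\lesssim T^{3/8}\log^{1/8}(2T/\delta).
\]
\end{theorem}

So replacing the factor $1/3$ in simultaneous SAPCFR$^+$ by $1/2$ gives exploitability $\tilde O(T^{-5/8})$ in every two-player zero-sum IIG.

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
For each constant $\alpha\ge0$ there is a two-player zero-sum IIG, with two infosets per player, in which simultaneous APCFR$^+$ has an infoset $I$ with
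\[
\limsup_{T\to\infty}\frac{R^T(I)}{T^{1/2}}>0\quad\text{if }\alpha\ne1,\qquad\qquad
\liminf_{T\to\infty}\frac{R^T(I)}{T^{3/8}}>0\quad\text{if }\alpha=1.
\]
For $\alpha>1$, the uniform average also satisfies $\limsup_T\sqrt T\,\epsilon(\bar\sigma^T)>0$.
\end{theorem}

\textbf{Why the exponent is $3/8$.} For $\alpha=1$, play in rock--paper--scissors can cycle forever with period $O(t^{1/4})$, so it completes $\Omega(T^{3/4})$ cycles. A second infoset that responds to these cycles has one coordinate truncated abruptly in a constant fraction of them. Each such truncation adds a constant to its squared norm.

\section{Conclusions}

The regret of APCFR$^+$ is controlled by second differences of the instantaneous regrets, and the choice of asymmetry determines its growth rate. Among constants, only $\alpha=1$ improves on $\sqrt T$ in simultaneous self-play, and its exponent is exactly $3/8$. Learning $\alpha^t_I$ by Eq.~\eqref{eq:rule} lowers the exponent to $1/5$ in all games, and to $0$ in two-player zero-sum games with alternation. We do not know whether another rule beats $1/5$ under simultaneous updates.

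\appendix

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}

\textbf{Notation.} When one infoset is fixed, we drop its name and write time as a subscript: $R_t,\hat R_t,r_t,v_t$, and $x_t=\sigma^t(I)$. Put $\lambda_t=1/(1+\alpha_t)$, $N_t=\|R_t\|$ and $R_0=0$. Let $\Delta$ be the backward difference in $t$, and define
\[
d_t=R_{t+1}-R_t,\qquad c_t=d_t-r_t,\qquad p_t=\hat R_t-R_t,\qquad g_t=\Delta r_t,\qquad h_t=\Delta g_t .
\]
Formulas without norms or inner products are read one coordinate at a time. The following facts are immediate from Eq.~\eqref{eq:alg}.
\begin{itemize}
\item $d_t=\max(r_t,-R_t)$. Hence $c_t\ge0$, $|d_t|\le|r_t|$ and $[d_t]^+=[r_t]^+$.
\item If $R_{t+1}>0$, then $d_t=r_t$. If $R_{t+1}=0$, then $r_t\le0$ and $\hat R_{t+1}=0$.
\item $p_t=\max(\lambda_tr_{t-1},-R_t)=\max(\lambda_td_{t-1},-R_t)$, which lies between $0$ and $\lambda_td_{t-1}$.
\end{itemize}
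Since $\ip{r_t}{\hat R_t}=0$, the increment $N_{t+1}^2-N_t^2$ is the sum over coordinates of
\begin{equation}\label{eq:e}
e_t=R_{t+1}^2-R_t^2-2r_t\hat R_t=d_t^2-2d_tp_t+2c_t\hat R_t .
\end{equation}
Call a coordinate \emph{active} at time $t$ if $R_t>0$ or $R_{t+1}>0$. An inactive coordinate has $e_t=d_t=0$.

\begin{lemma}\label{lem:step}
Every coordinate satisfies $e_t\le\frac{\alpha_t-1}{2}d_t^2+2|d_tg_t|+\frac12g_t^2$.
\end{lemma}

\begin{proof}
Suppose $c_t=0$. Then $\lambda_td_t=\max(\lambda_tr_t,-R_t)$, so $|p_t-\lambda_td_t|\le|g_t|$. Hence $e_t\le(1-2\lambda_t)d_t^2+2|d_tg_t|$, and $1-2\lambda_t=\frac{\alpha_t-1}{\alpha_t+1}\le\frac{\alpha_t-1}{2}$.

Suppose $c_t>0$. Then $R_{t+1}=0$, $d_t=-R_t$ and $r_t<0$. Maximizing over $|r_t|$ gives
\[
e_t\le-R_t^2+2|r_t|\big[R_t+\lambda_t|g_t|-\lambda_t|r_t|\big]^+\le-R_t^2+\frac{(R_t+\lambda_t|g_t|)^2}{2\lambda_t}=\frac{\alpha_t-1}{2}d_t^2+|d_tg_t|+\frac{\lambda_t}{2}g_t^2.\qedhere
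\]
\end{proof}

\begin{lemma}\label{lem:touch}
Fix a coordinate and integers $k\ge1$ and $1\le S\le T$. Let $\mathcal A$ be the set of active times in $[S+k+1,T-k]$. Then
\[
\sum_{t\in\mathcal A}g_t^2\le\frac{18}{k^2}\sum_{t=S}^Td_t^2+6k^2\sum_{t=S+2}^Th_t^2 .
\]
\end{lemma}

\begin{proof}
For $t\in\mathcal A$, choose $t'\in\{t-1,t\}$ with $R_{t'+1}>0$, so that $d_{t'}=r_{t'}$. At every time we have $d\ge r$. If $g_t\ge0$, this gives
\[
d_{t'+k}-d_{t'}\ge r_{t'+k}-r_{t'}=\sum_{j=t'+1}^{t'+k}g_j\ge k|g_t|-k\sum_{j=t+1}^{t+k}|h_j| .
\]
If $g_t<0$, it gives in the same way $d_{t'-k}-d_{t'}\ge k|g_t|-k\sum_{j=t-k+1}^{t}|h_j|$. With the appropriate sign, Cauchy--Schwarz yields
\[
g_t^2\le\frac{3}{k^2}\big(d_{t'}^2+d_{t'\pm k}^2\big)+3k\sum_{j=t-k+1}^{t+k}h_j^2 .
\]
When we sum over $t$, each $d_j^2$ occurs at most six times and each $h_j^2$ at most $2k$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
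By Lemma~\ref{lem:step} and Young's inequality,
\[
e_t\le\Big(\frac{\alpha_t-1}{2}+\frac\varepsilon4\Big)d_t^2+\frac{9}{2\varepsilon}\,g_t^2\cdot\mathbb I[\text{active at }t].
\]
Sum this over the coordinates and over $t\in[S,T]$. We claim that
\begin{multline}\label{eq:interval}
N_{T+1}^2-N_S^2\le\sum_{t=S}^T\frac{\alpha_t-1+\varepsilon}{2}\|d_t\|^2\\
+\min\bigg\{\frac5\varepsilon\sum_{t=S}^T\|g_t\|^2,\ \frac{10^4}{\varepsilon^3}\Big(\max_{S\le t\le T}\|g_t\|^2+\sum_{t=S+2}^T\|h_t\|^2\Big)\bigg\}.
\end{multline}
The first option is immediate. For the second, apply Lemma~\ref{lem:touch} with $k=\lceil18/\varepsilon\rceil\le19/\varepsilon$. Then $\frac{9}{2\varepsilon}\cdot\frac{18}{k^2}\le\frac\varepsilon4$ and $\frac{9}{2\varepsilon}\cdot6k^2\le10^4\varepsilon^{-3}$. The lemma omits at most $2k+1$ times, which contribute at most $200\varepsilon^{-2}\max_t\|g_t\|^2$. The theorem is the case $S=1$.
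\end{proof}

\section{Stability Estimates}

Let $\Phi_t=N_t^2-\frac12\|d_{t-1}\|^2$, a corrected squared norm in the sense of \cite{nguyen}.

\begin{lemma}\label{lem:stable}
For any $\lambda_t\in[0,1]$, the following hold.
\begin{enumerate}
\item[(i)] $\Phi_{t+1}-\Phi_t\ge(\frac12-\lambda_t)(\|d_t\|^2+\|d_{t-1}\|^2)+\frac{\lambda_t}{2}\|\Delta d_t\|^2$.
\item[(ii)] $\sum_{t=S}^T\|\Delta d_t\|^2\le\|d_{S-1}\|^2+2\sum_{t=S}^T\ip{d_t}{g_t}$.
\item[(iii)] Once the vector $R_t$ is nonzero, it stays nonzero. Until then $\Phi_t=0$ and $x_t$ is uniform. At the first nonzero time, $\Phi_t\ge\delta^2/2$.
\item[(iv)] If $N_{t+1}>0$, then $\|x_{t+1}-x_t\|\lesssim(\|d_t\|+\|d_{t-1}\|)/N_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Eq.~\eqref{eq:e} gives
\begin{equation}\label{eq:elow}
e_t\ge d_t^2-2\lambda_t[d_td_{t-1}]^+ .
\end{equation}
Now use $2[ab]^+\le\frac12(a+b)^2=a^2+b^2-\frac12(a-b)^2$.

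(ii) If $c_t>0$ then $d_t\le0$, and if $c_{t-1}>0$ then $d_t\ge0$. Hence $d_t\Delta c_t\le0$, that is, $d_t\Delta d_t\le d_tg_t$. Sum the identity $(\Delta d_t)^2=2d_t\Delta d_t+d_{t-1}^2-d_t^2$.

(iii) Suppose $N_t>0=N_{t+1}$. Then $r_t\le-R_t$. The strategy $x_t$ is uniform or supported within the support of $R_t$, so $\ip{r_t}{x_t}<0$, which is impossible. At the first nonzero time, $d_{t-1}=R_t$ and $\Phi_t=N_t^2/2$.

(iv) For nonnegative vectors $y$ and $y'\ne0$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\Big\|\frac{y}{\|y\|_1}-\frac{y'}{\|y'\|_1}\Big\|_1\le\frac{2\|y-y'\|_1}{\|y'\|_1}.
\end{equation}
This also holds for $y=0$ under the uniform convention. Apply it with $y'=R_{t+1}$, first to $y=\hat R_t$ and then to $y=\hat R_{t+1}$.
\end{proof}

The map $\bm r_I(\cdot)$ is a polynomial whose first and second derivatives are $\lesssim1$ on the set of profiles. Let $\tilde\sigma_t$ be the profile at which $r_t$ is evaluated. For $t\ge3$, Taylor's formula gives
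\begin{equation}\label{eq:smooth}
\|g_t\|\lesssim\|\Delta\tilde\sigma_t\|,\qquad
\|h_t\|\lesssim\|\Delta^2\tilde\sigma_t\|+\|\Delta\tilde\sigma_t\|^2+\|\Delta\tilde\sigma_{t-1}\|^2 .
\end{equation}
Alternation only shifts the time index of some components of $\tilde\sigma_t$ by one.

\section{Proof of Theorem~\ref{thm:fifth}}\label{app:fifth}

Under Eq.~\eqref{eq:rule} we have $\lambda_t=\min(1,N_t/\rho_t)$ and $L\le\rho_t/20$. An \emph{epoch} is a maximal interval on which $\rho_t$ is constant. It is \emph{completed} if it is finite.

In one iteration, $N_t$ changes by at most $L$ and $V^t_I$ by at most $4L^2$. By induction, every infoset satisfies
\begin{equation}\label{eq:inv}
N_t\le2\rho_t+L,\qquad V^{t-1}_I\le\rho_t^3+4L^2 .
\end{equation}
Indeed, if the level is unchanged, neither doubling condition held at time $t$. If it doubles, then $N_{t+1}\le\rho_{t+1}+2L$ and $V^t_I\le\rho_{t+1}^3/8+8L^2$. So an epoch with level $\rho$ and first iteration $S$ starts with
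\begin{equation}\label{eq:start}
N_S\le1.1\rho,\qquad V^{S-1}_I\le\rho^3/2 .
\end{equation}

Fix an initial segment $[S,T]$ of an epoch, and put
\[
\ell=T-S+1,\qquad\Lambda=\log(\rho/\delta)\ge1,\qquad W=\sum_I\sum_{t=S}^T\|g_{I,t}\|^2,\qquad W_2=\sum_I\sum_{t=S}^T\|h_{I,t}\|^2 .
\]
At each infoset, let $\tau$ be the first $t\in[S,T]$ with $N_t>\rho/5$, or $T+1$ if there is none. We call $[S,\tau)$ the \emph{warm-up} and $[\tau,T]$ the \emph{main part}. The quantities $r_t$, $v_t$, $d_t$, $x_t$ and their differences are bounded. In sums of such quantities, we may therefore omit a bounded number of iterations next to $S$, $\tau$ and $T$ at an additive cost $O(1)$. We do so here and in Appendix~\ref{app:alt}.

\begin{lemma}\label{lem:warm}
We have $\Phi_t\ge0$ for all $t$. In the main part, $N_t\ge\rho/6$ and $\rho/10\le\|\hat R_t\|_1\lesssim\rho$. In the warm-up, with $0/0=0$,
\[
\sum_{S\le t<\tau}\|x_{t+1}-x_t\|^2\lesssim\sum_{S\le t<\tau}\frac{\|d_t\|^2+\|d_{t-1}\|^2}{N_{t+1}^2}\lesssim\Lambda .
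\]
\end{lemma}

\begin{proof}
The quantity $\Psi_t=\min(\Phi_t,\rho_t^2/16)$ never decreases. If $\lambda_t\le1/2$, this follows from Lemma~\ref{lem:stable}(i). Otherwise $N_t>\rho_t/2$, and $\Phi_{t+1}\ge(\rho_t/2-L)^2-L^2/2\ge\rho_t^2/16$. Hence $\Phi_t\ge0$, and $\Phi_t\ge\delta^2/2$ whenever $N_t>0$.

In the main part, $N_t^2\ge\Psi_\tau\ge\rho^2/25-L^2/2\ge\rho^2/36$. The bounds on $\hat R_t$ follow from $\|p_t\|\le L$ and Eq.~\eqref{eq:inv}.

In the warm-up, $\lambda_t\le1/5$ and $\Phi_{t+1}\le N_{t+1}^2\le\rho^2$. By Lemma~\ref{lem:stable}(i), each nonzero term of the middle sum is at most $4(1-\Phi_t/\Phi_{t+1})$. At most one of these has $\Phi_t=0$. The others are at most $4\log(\Phi_{t+1}/\Phi_t)$, so the sum is at most $4+4\log(2\rho^2/\delta^2)$. The first inequality is Lemma~\ref{lem:stable}(iv).
\end{proof}

\begin{lemma}\label{lem:end}
If $[S,T]$ is a completed epoch, then $\rho^2\lesssim W$ and $\rho^2\lesssim1+W_2+W/\rho$.
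\end{lemma}

\begin{proof}
If $V^{T-1}_I\ge\rho^3$ for some $I$, then $W\ge\rho^3/2$ by Eq.~\eqref{eq:start}, and both claims hold. Otherwise some infoset has $N_T\ge2\rho$. Let $S'$ be the last time in the epoch with $N_{S'}\le1.1\rho$. On $[S',T]$ we have $N_t\ge\rho$, so $\alpha_t=0$. Eq.~\eqref{eq:interval} on $[S',T-1]$ with $\varepsilon=1$ gives $2\rho^2\le N_T^2-N_{S'}^2\lesssim\min(W,1+W_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fifth}]
In the main part, $\|\Delta x_t\|\lesssim1/\rho$. With Lemma~\ref{lem:warm} and Eq.~\eqref{eq:smooth}, this gives
\[
\sum_{t=S}^T\|\Delta x_t\|^2\lesssim\Lambda+\frac{\ell}{\rho^2},\qquad
\sum_{t=S}^T\|\Delta x_t\|^4\lesssim\Lambda+\frac{\ell}{\rho^4},\qquad
W\lesssim\Lambda+\frac{\ell}{\rho^2}.
\]
We next bound the second differences in the main part. On the convex set $\{y\ge0:\|y\|_1\ge\rho/10\}$, the map $y\mapsto y/\|y\|_1$ has first derivatives $O(1/\rho)$ and second derivatives $O(1/\rho^2)$. Therefore
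\[
\|\Delta^2x_{t+1}\|\lesssim\frac{\|\Delta^2\hat R_{t+1}\|}{\rho}+\frac1{\rho^2},\qquad
\Delta^2\hat R_{t+1}=\Delta d_t+\Delta p_{t+1}-\Delta p_t .
\]
Since $\lambda_td_t\ge-R_t$, we have $|p_t-\lambda_td_t|\le|\Delta d_t|$. Also $|\Delta\lambda_t|\le L/\rho$. Hence
\[
\|\Delta p_t\|\le2\|\Delta d_t\|+\|\Delta d_{t-1}\|+L^2/\rho .
\]
Lemma~\ref{lem:stable}(ii) and Cauchy--Schwarz give $\sum_t\|\Delta d_t\|^2\lesssim1+\sqrt{\ell W}$. In the warm-up we bound second differences by first differences. Eq.~\eqref{eq:smooth} now yields
\[
W_2\lesssim\Lambda+\frac{\ell}{\rho^4}+\frac{\sqrt{\ell W}}{\rho^2}\lesssim\Lambda+\frac{\ell}{\rho^3},
\]
where we used $\sqrt{\ell\Lambda}/\rho^2\le\Lambda+\ell/\rho^4$.

By Lemma~\ref{lem:end}, a completed epoch satisfies $\rho^2\lesssim\log(\rho/\delta)+\ell/\rho^3$. So its level is $\rho\lesssim\sqrt{\log(2/\delta)}+\ell^{1/5}$. At any time $T$, the level $\rho_T$ is either $20L$ or twice the level of a completed epoch of length at most $T$. Finally, $N_{T+1}\le2\rho_T+2L$.
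\end{proof}

\section{Proof of Theorem~\ref{thm:alt}}\label{app:alt}

We keep the notation of Appendix~\ref{app:fifth}. ``Large $\rho$'' means that $\rho$ exceeds a constant depending only on the size of the tree. At one infoset, let
\[
b_t=\ip{x_{t+1}}{r_t}=\ip{x_{t+1}-x_t}{v_t},\qquad w_t=\hat R_{t+1}-\hat R_t .
\]
Thus $b_t$ is the gain from one update against the current values.

\begin{lemma}\label{lem:gain}
Over the warm-up, $\sum_t[-b_t]^+\lesssim\rho\Lambda$ and $\sum_tb_t^2\lesssim\Lambda$. If $t$ and $t+1$ lie in the main part, then for a constant $C$,
\begin{equation}\label{eq:gain}
b_t\ge\frac{\|w_t\|^2}{C\rho}-\frac{80\|g_t\|^2}{\rho},\qquad
|b_t|\lesssim\frac{\|d_t\|^2+\|d_{t-1}\|^2+\|g_t\|^2}{\rho}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\ip{\hat R_t}{r_t}=0$ and $\ip{\hat R_{t+1}}{c_t}=0$,
\begin{equation}\label{eq:b}
\|\hat R_{t+1}\|_1\,b_t=\ip{w_t}{r_t}=\|d_t\|^2+\ip{p_{t+1}-p_t}{d_t}+\ip{\hat R_t}{c_t}.
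\end{equation}

\emph{Warm-up.} If $N_{t+1}=0$, then $b_t=0$. Otherwise $\Phi_{t+1}\ge0$ gives $\|d_t\|\le\sqrt2N_{t+1}$, and $\lambda_{t+1}\le1/5$ then gives $\|\hat R_{t+1}\|_1\ge N_{t+1}/2$. The right side of Eq.~\eqref{eq:b} is at least $\|d_t\|^2-\|d_t\|\|d_{t-1}\|\ge-\|d_{t-1}\|^2$. As $N_{t+1}\le\rho/2$, we get $b_t\ge-\rho\|d_{t-1}\|^2/N_{t+1}^2$. Also $|b_t|\lesssim\|x_{t+1}-x_t\|$. Both claims follow from Lemma~\ref{lem:warm}.

\emph{Lower bound.} Put $\kappa=1+\lambda_{t+1}\in[1,2]$. Then $\hat R_{t+1}=[R_t+\kappa r_t]^+$ and $\kappa-\lambda_t\ge1-L/\rho\ge1/2$. The optimality condition of this projection, tested at $\hat R_t$, gives $\kappa r_tw_t\ge w_t^2+p_tw_t$ in each coordinate. Now $p_t$ lies between $0$ and $r_{t-1}$, while $w_t$ lies between $0$ and $\kappa g_t+(\kappa-\lambda_t)r_{t-1}$. So $p_tw_t<0$ forces $|p_t|\le|r_{t-1}|\le4|g_t|$ and $|w_t|\le2|g_t|$. Hence $\kappa r_tw_t\ge w_t^2-8g_t^2$ in all cases. Sum over the coordinates and use $\rho/10\le\|\hat R_{t+1}\|_1\lesssim\rho$.

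\emph{Upper bound.} Only the last term of Eq.~\eqref{eq:b} needs attention. If $\hat R_tc_t>0$ in a coordinate, then $d_t=-R_t<0$ and $d_{t-1}=r_{t-1}$. Hence $\hat R_t\le|d_t|+|d_{t-1}|$ and $c_t\le|r_t|\le|d_{t-1}|+|g_t|$.
\end{proof}

The next lemma is proved by a discrete integration by parts of Gagliardo--Nirenberg type.

\begin{lemma}\label{lem:value}
At one infoset, let $X=\sum_t\|\Delta v_t\|^2$, $V=\sum_t\|g_t\|^2$ and $Z=\sum_tb_t^2$, with sums over $[S,T]$. For large $\rho$, we have $V+Z\lesssim X+\Lambda$.
\end{lemma}

\begin{proof}
Let $G_t=\max_ar_t(a)\in[0,L]$. With sums over the main part, define
\[
E=\rho^{-2}\sum_t\|d_t\|^4,\qquad F=\rho^{-2}\sum_tG_t^4,\qquad Q=X+\Lambda+E .
\]
The identity
\begin{equation}\label{eq:g}
g_{t+1}=\Delta v_{t+1}-\ip{x_{t+1}}{\Delta v_{t+1}}\one-b_t\one
\end{equation}
gives $V\lesssim1+X+Z$. Lemma~\ref{lem:gain} gives $Z\lesssim\Lambda+E+V/\rho^2$. So $V+Z\lesssim Q$ for large $\rho$, and it remains to bound $Q$.

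\emph{Positive coordinates.} In a coordinate attaining $G_t$, we have $w_t\ge(\kappa-\lambda_t)G_t-|g_t|\ge G_t/2-|g_t|$. Hence $G_t^2\le8\|w_t\|^2+8\|g_t\|^2$. Eq.~\eqref{eq:g} also gives $b_t\le G_t-G_{t+1}+2\|\Delta v_{t+1}\|$. By Eq.~\eqref{eq:gain}, there is a constant $C'$ with
\[
\frac{G_t^2}{C'\rho}\le G_t-G_{t+1}+2\|\Delta v_{t+1}\|+\frac{C'\|g_t\|^2}{\rho}.
\]
Multiply by $G_t^2/\rho$ and sum. Since $|G_{t+1}-G_t|\le\|g_{t+1}\|$, Taylor's formula gives
\[
G_t^2(G_t-G_{t+1})\le\tfrac13(G_t^3-G_{t+1}^3)+L\|g_{t+1}\|^2 .
\]
We obtain $F\lesssim1+V/\rho+\sqrt{FX}$, and hence
\begin{equation}\label{eq:F}
F\lesssim X+\Lambda+Q/\rho .
\end{equation}

\emph{Negative coordinates.} Fix a coordinate and put $y_t=[-d_t]^+$, so that $y_t^4=y_t^3(R_t-R_{t+1})$. If $R_t>0$, then $d_{t-1}=r_{t-1}$, so $y_t\le[-r_t]^+\le y_{t-1}+|g_t|$. By convexity, $y_t^3-y_{t-1}^3\le3y_t^2|g_t|$ in that case. Summation by parts gives
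\[
\sum_ty_t^4\lesssim\rho+\sum_tR_ty_t^2|g_t| .
\]
Since $\ip{\hat R_t}{[-r_t]^+}=\ip{\hat R_t}{[r_t]^+}\lesssim\rho G_t$, we have
\[
R_ty_t\le\hat R_t[-r_t]^++Ly_t\lesssim\rho G_t+\|d_t\| .
\]
Thus $\sum_ty_t^4\lesssim\rho+\sum_t(\rho G_t+\|d_t\|)\|d_t\|\|g_t\|$. The positive coordinates of $d_t$ are at most $G_t$. Summing over the coordinates and using H\"older's inequality,
\[
E\lesssim1+F+F^{1/4}E^{1/4}V^{1/2}+\frac{\sqrt{EV}}{\rho}\lesssim1+F+F^{1/4}Q^{3/4}+\frac Q\rho .
\]
Add $X+\Lambda$ to both sides and absorb $Q^{3/4}$ by Young's inequality. With Eq.~\eqref{eq:F}, this gives $Q\lesssim X+\Lambda+Q/\rho$. For large $\rho$ the last term is absorbed too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Define
\[
Y=\sum_{t=S}^T\sum_I\pi^{\sigma^{t+1}}_I\|x_{I,t+1}-x_{I,t}\|^2,\qquad
B^t_i=\sum_{I\in\mathcal I_i}\pi^{\sigma^{t+1}}_Ib_{I,t}.
\]

\emph{Step 1: the zero-sum structure bounds $Y$.} By Eq.~\eqref{eq:dec},
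\[
B^t_0=u(\sigma^{t+1}_0,\sigma^t_1)-u(\sigma^t),\qquad B^t_1=u(\sigma^{t+1}_0,\sigma^t_1)-u(\sigma^{t+1}).
\]
For every profile $\sigma'$, the same equation gives
\begin{equation}\label{eq:gap}
u(\sigma'_0,\sigma^t_1)-u(\sigma^{t+1}_0,\sigma'_1)=\sum_I\pi^{\sigma'}_I\ip{\sigma'(I)}{\bm r^t_I}-B^t_0 .
\end{equation}
If $\sigma'$ is an NE, the left side is nonnegative. Since $\sum_{t=S}^T\bm r^t_I\le\bm R^{T+1}_I$, the sum $\sum_{t=S}^TB^t_0$ is at most $O(\rho)$. The same holds for $B^t_1$, because $B^t_0-B^t_1$ telescopes.

In the main part, Eq.~\eqref{eq:norm} gives $\rho\|x_{t+1}-x_t\|^2\lesssim\|w_t\|^2/\rho$. Use Eq.~\eqref{eq:gain} there, and Lemmas~\ref{lem:warm} and~\ref{lem:gain} in the warm-up. This gives $\rho Y\lesssim\rho\Lambda+W/\rho$, that is,
\begin{equation}\label{eq:Y}
Y\lesssim\Lambda+W/\rho^2 .
\end{equation}

\emph{Step 2: $Y$ bounds $W$.} Telescoping the product along the path to a leaf $z$ gives
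\[
|\pi^{\sigma^{t+1}}_i(z)-\pi^{\sigma^t}_i(z)|\le\sum_{I\in\mathcal I_i}\pi^{\sigma^{t+1}}_I\|x_{I,t+1}-x_{I,t}\| .
\]
So the squared increments of the first sum in Eq.~\eqref{eq:rec} add up to $\lesssim1+Y$. The increment of the term for a child $J$ is $b_{J,t}+\ip{x_{J,t+1}}{\Delta v_{J,t+1}}$. In the notation of Lemma~\ref{lem:value},
\[
X_I\lesssim1+Y+\sum_{J\text{ child of }I}(X_J+Z_J).
\]
For large $\rho$, that lemma and induction from the leaves give $X_I+V_I+Z_I\lesssim Y+\Lambda$ at every infoset. Thus $W\lesssim Y+\Lambda$.

\emph{Step 3: the level stops growing.} By Step 2 and Eq.~\eqref{eq:Y}, $W\lesssim\Lambda$ for large $\rho$. By Lemma~\ref{lem:end}, every completed epoch has $\rho\lesssim1$ or $\rho^2\lesssim\log(\rho/\delta)$. Put $\Gamma=\log(2/\delta)$. Then $\sup_t\rho_t\lesssim\sqrt\Gamma$, and Eq.~\eqref{eq:inv} gives the regret bound.

\emph{Step 4: exploitability.} On every initial segment of every epoch, Eq.~\eqref{eq:inv} gives $W\lesssim\rho^3$. Lemma~\ref{lem:gain} holds at all levels, so $\sum_t[-B^t_0]^+\lesssim\rho\Lambda+\rho^2$ on the segment. The levels double, and therefore $\sum_{t\ge1}[-B^t_0]^+\lesssim\Gamma^{3/2}$.

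Multiply Eq.~\eqref{eq:gap} by $\omega_t$, sum over $t\le T$, and apply Eq.~\eqref{eq:weights}. By summation by parts, replacing $\sigma^{t+1}_0$ by $\sigma^t_0$ on the left costs at most $2\omega_T$. For every $\sigma'$ we get
\[
\sum_{t\le T}\omega_t\big[u(\sigma'_0,\sigma^t_1)-u(\sigma^t_0,\sigma'_1)\big]\lesssim\omega_T\Gamma^{3/2}.
\]
Dividing by $\sum_{t\le T}\omega_t\ge T\omega_T/3$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

\begin{proof}
Here $\lambda_t=1/2$. By Lemma~\ref{lem:stable}(i),
\begin{equation}\label{eq:mono}
\Phi_{t+1}-\Phi_t\ge\tfrac14\|\Delta d_t\|^2 .
\end{equation}
In particular $\Phi_t\ge0$ and $\|d_t\|\le\sqrt2N_{t+1}$.

\emph{Step 1: $N_t\le6\sqrt{\Phi_t}$.} Put $D=\|\Delta d_t\|\le2\sqrt{\Phi_{t+1}}$. Since $R_{t-1}\ge0$, we have $R_{t+1}\le2R_t+\Delta d_t$. Taking the inner product with $R_{t+1}$ gives $2\ip{R_t}{R_{t+1}}\ge N_{t+1}^2-DN_{t+1}$. By Eq.~\eqref{eq:elow},
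\[
N_{t+1}^2-N_t^2\ge\|d_t\|(\|d_t\|-\|d_{t-1}\|)\ge-\sqrt2DN_{t+1}.
\]
Hence
\[
2\Phi_{t+1}=N_{t+1}^2-N_t^2+2\ip{R_t}{R_{t+1}}\ge N_{t+1}^2-5N_{t+1}\sqrt{\Phi_{t+1}},
\]
which proves the claim.

\emph{Step 2: movement of the strategy.} Let $t_0$ be the time with $N_{t_0}=0<N_{t_0+1}$. If there is no such $t_0\le T$, the strategy has not moved. For $t>t_0$, put $\theta_t=1-\Phi_t/\Phi_{t+1}\in[0,1]$. Write $\|d_t\|^2=\ip{d_t}{R_{t+1}-R_t}$ and sum by parts:
\[
\sum_{t=t_0}^T\frac{\|d_t\|^2}{\Phi_{t+1}}=\frac{\ip{d_T}{R_{T+1}}}{\Phi_{T+1}}+\sum_{t=t_0+1}^T\Big(\theta_t\frac{\ip{R_t}{d_{t-1}}}{\Phi_t}-\frac{\ip{R_t}{\Delta d_t}}{\Phi_{t+1}}\Big)\lesssim1+\sum_{t=t_0+1}^T\sqrt{\theta_t}.
\]
The inequality uses Step 1 and Eq.~\eqref{eq:mono}. Moreover,
\[
\sum_t\theta_t\le\log(\Phi_{T+1}/\Phi_{t_0+1})\le\log(2L^2T^2/\delta^2).
\]
Since $N_{t+1}^2\ge\Phi_{t+1}\ge\Phi_t$, Lemma~\ref{lem:stable}(iv) and Cauchy--Schwarz give
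\[
\sum_{t\le T}\|x_{t+1}-x_t\|^2\lesssim\sqrt{T\log(2T/\delta)}.
\]

\emph{Step 3: regret.} Step 2 holds at every infoset, so Eq.~\eqref{eq:smooth} gives $V^T_I\lesssim\sqrt{T\log(2T/\delta)}$. Also $V^T_I\le4L^2T$. Lemma~\ref{lem:step} with $\alpha_t=1$ now gives
\[
N_{T+1}^2\le2L\sqrt{TV^T_I}+\tfrac12V^T_I\lesssim\sqrt{TV^T_I}\lesssim T^{3/4}\log^{1/4}(2T/\delta).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For constant $\alpha$, scaling all payoffs does not change the strategies. We may therefore use arbitrary payoffs and rescale them at the end. Put $\lambda=1/(1+\alpha)$.

\textbf{The game.} Neither player observes the other. Each chooses one of $1,2,3,q$ at a root infoset, and after $q$ chooses $q_1$ or $q_2$ at a second infoset. The payoff $u$ is antisymmetric in the two pure plans. For $i,j\in\{1,2,3\}$, let $u(i,j)=\mathsf A_{ij}$, where
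\[
\mathsf A=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},
\]
and let
\[
u(q_1,j)=-4\beta_j-\tfrac\gamma2\phi_j,\qquad u(q_2,j)=-4\beta_j+\tfrac\gamma2\phi_j,\qquad u(q_1,q_2)=\gamma\big(8M+\ip{\phi}{\one}\big).
\]
We choose $\beta\in\mathbb R^3_{>0}$, $\phi\in\mathbb R^3$ and $M>0$ below, in this order. The number $\gamma>0$ is small enough that all $u(q_k,j)$ are negative.

By symmetry the two players always use the same strategy, and the expected payoff is $0$. After the uniform first iteration, the accumulated regrets are $(\beta,0)$ at the root and $(\gamma M,0)$ at the second infoset. From then on, $q$ has negative instantaneous regret and probability zero. So the root reduces to three coordinates, with
\[
R_2=\beta,\qquad x_2=\beta/\|\beta\|_1,\qquad r_t=\mathsf Ax_t\quad(t\ge2).
\]
These dynamics do not depend on $\phi$ or $M$. We have $\mathsf A\one=0$. We identify the plane $\one^\perp$ with $\mathbb C$ so that $\mathsf A$ acts as multiplication by $\mathrm i\sqrt3$.

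At the second infoset, divide all regrets by $\gamma$. Let $(a_t,m_t)$ be the accumulated regret and $z_t$ the probability of $q_2$. Then $(a_2,m_2)=(M,0)$, and for $t\ge2$ the instantaneous regret is
\[
\big(-z_tf_t,\ (1-z_t)f_t\big),\qquad f_t=\ip{\phi}{x_t}.
\]
If $a_t>0$ for all $t\ge2$, the first coordinate is never truncated. The counterfactual regret at this infoset is then at least $\gamma a_{T+1}$.

\subsection{The case $\alpha<1$}

Define $\theta\in(0,\pi/3]$ by $\cos\theta=1/(2\lambda)$. Put $\eta=2\sin\theta/(1+2\lambda)$ and $s=\sqrt3/\eta$. Take $\beta=\frac s3\one+\xi_2$ with a small nonzero $\xi_2\in\one^\perp$. As long as nothing is truncated, $R_t=\frac s3\one+\xi_t$, where
\[
\xi_3=(1+\mathrm i\eta)\xi_2,\qquad \xi_{t+1}=\xi_t+\mathrm i\eta\big(\xi_t+\lambda(\xi_t-\xi_{t-1})\big)\quad(t\ge3).
\]
One characteristic root is $e^{\mathrm i\theta}$, because $1-\cos\theta=\eta\lambda\sin\theta$ and $\sin\theta=\eta(1+\lambda-\lambda\cos\theta)$. The other has modulus $\eta\lambda<1$. So $\xi_t=O(|\xi_2|)$, and for small $\xi_2$ nothing is ever truncated. Since $|\xi_3|>|\xi_2|$, the coefficient of $e^{\mathrm i\theta t}$ is nonzero. Hence
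\[
x_t-\tfrac13\one=\frac{\xi_{t+1}-\xi_t}{\mathrm i\sqrt3}=\zeta e^{\mathrm i\theta t}+o(1)\qquad\text{with }\zeta\ne0 .
\]
Choose $\phi$ so that $f_t=\cos(\theta t)-1+2\nu+o(1)$, with $\nu>0$ small in terms of $\theta$. There is a time $t_1$ such that for $t\ge t_1$,
\[
f_t\le3\nu,\qquad\text{and}\qquad f_t>0\ \Longrightarrow\ f_{t+1}\le-12\nu .
\]
The times with $f_t\ge\nu$ have positive lower density. This follows from periodicity if $\theta/\pi$ is rational, and from equidistribution otherwise.

Suppose $z_t\le1/2$ so far. After $t_1$, each time with $f_t>0$ gives $m_{t+2}\le[m_t-3\nu]^+$, and $m_t$ does not increase at other times. So $m_{t_2}=0$ for some $t_2\ge t_1$ that is bounded independently of $M$. Up to that bound, $a_t\ge M-O(1)$ and $m_t=O(1)$. So $z_t\le1/2$ does hold there when $M$ is large.

From $t_2$ on, induction gives the following. We have $m_t\le3\nu$, and $m_t=z_t=0$ whenever $f_t>0$. Hence $a_t$ does not decrease, and $z_t\le1/2$ persists. If $f_t\ge\nu$, then $z_{t+1}\ge\nu/(2a_{t+1})$, so $a_{t+2}\ge a_{t+1}+6\nu^2/a_{t+1}$. Each such time adds at least $12\nu^2$ to $a^2$. Thus $a_T=\Omega(\sqrt T)$.

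\subsection{The root for $\alpha\ge1$}

Let $s_t=\|R_t\|_1$. Take $\beta=s_2(\frac23,\frac16,\frac16)$, where $s_2$ is a large absolute constant. For $t\ge2$, the vector $r_t$ has coordinate sum zero, $\|r_t\|_\infty\le1$ and $\|r_t\|^2\le2$. Thus
\[
s_{t+1}-s_t=\|c_t\|_1\ge0,\qquad x_t=R_t/s_t+O(1/s_t).
\]
For $t\ge3$, let $t'\in[3,t]$ be the first time with $s_{t'}=s_t$. If $t'>3$, then $R_{t'}$ has a zero coordinate. If $t'=3$, then $s_3=s_2$, and $N_3^2\ge N_2^2=s_2^2/2$ because $r_2\perp\beta$. In both cases $N_{t'}^2\ge s_t^2/2$. Since $\lambda\le1/2$, Lemma~\ref{lem:stable}(i) gives $N_t^2\ge\Phi_{t'}\ge s_t^2/2-1$. Equivalently,
\begin{equation}\label{eq:radius}
\|R_t/s_t-\tfrac13\one\|^2\ge\tfrac16-s_t^{-2}.
\end{equation}
Hence $\|r_t\|=\sqrt3\|x_t-\frac13\one\|\ge1/2$. A vector $y\in\one^\perp$ has a coordinate of value at least $\|y\|/\sqrt6$, so $\|d_t\|\ge1/5$.

\subsection{The case $\alpha>1$}

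By Lemma~\ref{lem:stable}(i), $\Phi_t$ grows at least linearly. So $s_T=\Omega(\sqrt T)$, and trivially $s_T=O(T)$. Let $k=\lfloor\nu s_T\rfloor$ for a small absolute $\nu>0$. For large $T$ and $T<t\le T+k$, we have $\|r_t-r_T\|\le1/4$. The cumulative sum $\sum_{t\ge2}r_t\in\one^\perp$ therefore moves by at least $k/4$ between times $T$ and $T+k$. At one of these two times, which we call $T'$, it has a coordinate $i$ of value at least $k/20=\Omega(\sqrt{T'})$. This proves the regret bound at the root.

For the uniform average, symmetry gives $\epsilon(\bar\sigma^{T'})\ge u(i,\bar\sigma^{T'}_1)=\frac1{T'}\sum_{t\le T'}r_t(i)$. This proves the claim on exploitability.

\subsection{The case $\alpha=1$}

\emph{Step 1: $s_t=O(t^{1/4})$.} Since $R_{t+1}^2\le(R_t+r_t)^2$, we have $e_t\le r_t^2-2r_tp_t$. Write $p_t=r_{t-1}/2+n_t$, with $n_t=[-R_t-r_{t-1}/2]^+$.

If $n_t>0$ and $r_t<0$, then $R_t\le(|r_t|+|g_t|)/2$, so $c_t\ge|r_t|-R_t\ge(|r_t|-|g_t|)/2$. Both $|r_t|$ and $2n_t\le|r_{t-1}|$ are then at most $2(c_t+|g_t|)$. So in all cases $-2r_tn_t\le8c_t^2+8g_t^2$. For $t\ge3$ we have $c_t\le1$, and we obtain
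\[
e_t\le\tfrac12(r_t^2-r_{t-1}^2)+9g_t^2+8c_t .
\]
Also $\|g_t\|=O(1/s_t)$. For $3\le S\le T$, summation gives
\[
\tfrac13s_T^2\le N_T^2\le s_S^2+1+8s_T+O(T/s_S^2).
\]
If $s_T>2s_2$, take $S$ to be the last time with $s_S\le s_T/2$. Then $s_S\ge s_T/4$, and we get $s_T^4=O(T)$. Hence $s_t\le\bar s_t:=2s_2+Ct^{1/4}$ for an absolute constant $C$.

\emph{Step 2: many windows are close to rotations.} Cut $\{3,4,\dots\}$ into consecutive windows, where the window starting at $S$ has length $\lceil100s_S\rceil$. Call a window \emph{good} if $\sum_t\|c_t\|_1\le1$ over it. At most $\bar s_T$ of the windows that end before $T$ are not good. So the number of good windows that end before $T$ is at least
\[
K_T=\Big[\frac{T}{200\bar s_T}-2\bar s_T\Big]^+=\Omega(T^{3/4}).
\]
In a good window, put $s=s_S$. Then $R_{t+1}=e^{\mathsf A/s}R_t+c_t+O(1/s)$. Since $e^{\mathsf A/s}$ is an isometry,
\[
x_t=e^{(t-S)\mathsf A/s}R_S/s+O(1/s).
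\]
The main term rotates about $\frac13\one$ by the angle $\sqrt3/s$ per iteration, and makes more than $25$ turns in the window. By Eq.~\eqref{eq:radius}, its radius is at least $1/\sqrt6-O(1/s)$. The radius is at most $1/\sqrt6+O(1/s)$, because $x_t$ stays in the simplex, whose inradius is $1/\sqrt6$.

Take $\phi=\frac32(1,-1,-1)$, so that $f_t=3x_t(1)-\frac32$. In a good window,
\begin{equation}\label{eq:cos}
f_t=\cos\psi_t-\tfrac12+O(1/s),\qquad\psi_{t+1}-\psi_t=\sqrt3/s .
\end{equation}
On any interval with $S\ge2$, the vector $\mathsf A\sum_{t=S}^{T-1}x_t=R_T-R_S-\sum_{t=S}^{T-1}c_t$ has norm at most $3s_T$. Therefore
\begin{equation}\label{eq:mean}
\sum_{t=S}^{T-1}\big(f_t+\tfrac12\big)\le6s_T .
\end{equation}

\emph{Step 3: each good window contains an abrupt truncation.} Assume that $z_t\le1/100$ for $2\le t<T$. The regret $\mu_t=(1-z_t)f_t$ of $q_2$ then differs from $f_t$ by at most $0.015$. Since $m_t=\max_{2\le S\le t}\sum_{j=S}^{t-1}\mu_j$, Eq.~\eqref{eq:mean} gives $m_t\le6s_t$ for $t\le T$.

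Consider a good window that ends before $T$. As $s_2$ is large, Eq.~\eqref{eq:cos} gives $|\mu_t-\cos\psi_t+\frac12|\le0.05$ there. Take $20$ consecutive full turns strictly inside the window, starting at phase $0$. We claim that one of their iterations satisfies
\begin{equation}\label{eq:hit}
\cos\psi_t\le0\qquad\text{and}\qquad m_t>0=m_{t+1}.
\end{equation}
Each arc with $\cos\psi\le0$ is entered with $m>0$, because $\int_0^{\pi/2}(\cos\psi-0.55)\,d\psi>0$. If the claim fails, $m$ stays positive along each such arc. It then falls by at least $(2+0.45\pi)s/\sqrt3-O(1)$ on the arc. On the rest of the turn it rises by at most $0.55\pi s/\sqrt3+O(1)$. So it loses at least $s/2$ per turn, which contradicts $0\le m\le6(s+1)$.

At a time satisfying Eq.~\eqref{eq:hit}, we have $m_t-m_{t-1}=\mu_{t-1}\le-2/5$. Also $\mu_{t+1}<0$, so $m_{t+2}-m_{t+1}=0$. By Eq.~\eqref{eq:mono} at times $t$ and $t+1$, the corrected squared norm of the second infoset gains at least $\frac14\cdot\frac12(\frac25)^2=\frac1{50}$.

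\emph{Step 4: closing the induction.} That corrected squared norm equals $M^2/2$ at time $2$ and never decreases. Under the assumption of Step 3, we therefore have
\[
a_T^2+m_T^2\ge\frac{M^2}{2}+\frac{K_T}{50},\qquad m_T\le6\bar s_T .
\]
Since $K_T/\bar s_T^2\to\infty$, we can fix $M$ so that $M^2/2+K_T/50\ge10^8\bar s_T^2$ for all $T\ge2$. Then $a_T\ge9000\bar s_T$, and $z_T\le(m_T+1)/(a_T-1)\le1/100$. As $z_2=0$, the assumption holds for all $T$ by induction. Hence $a_T>0$ for all $T\ge2$, and $a_T=\Omega(\sqrt{K_T})=\Omega(T^{3/8})$. \qed

\section{Limitations}

Our results are theoretical, and we have not tested LAPCFR$^+$ experimentally. The constants are not optimized, and those in Theorem~\ref{thm:alt} may be exponential in the depth of the tree. The self-play upper bounds depend on the game through $\log(1/\delta)$. LAPCFR$^+$ uses the normalization of the payoffs and shares the level $\rho_t$ among all infosets, so it is a centralized solver. Theorems~\ref{thm:second} and~\ref{thm:half} need no shared information.

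Theorem~\ref{thm:lower} concerns simultaneous updates. For $\alpha\le1$, its large regret occurs at an infoset that play no longer reaches. It therefore determines the exponent of the counterfactual regret, which is the quantity bounded in Eq.~\eqref{eq:source}, and leaves the exact exponent of the exploitability open for those values of $\alpha$.

\end{document}
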